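# Exact Worst-Case Rates of Quasi-Newton Methods for Monotone Constrained Generalized Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case speed, including the constant, of quasi-Newton methods for constrained generalized equations in $\mathbb R^n$. We assume that the multifunction is maximal monotone, that the derivative at the solution is the identity, and that the projection tolerances are summable. The initial matrix is symmetric positive definite, with eigenvalues $\beta_i$.

When the single-valued part is affine and there is no projection step, the worst relative error of BFGS after $k$ iterations is $((2\Phi_*+o(1))/k)^k$, where $\Phi_*$ is the sum of the $n-1$ largest numbers $|\ln\beta_i|$. The same formula holds for DFP with $|\beta_i-1|$ in place of $|\ln\beta_i|$. For Broyden's update, with all $\beta_i<2$, the order is $k^{-k/2}$, and we find its constant too. We then show that a projection step, even an exact one, slows BFGS and DFP down to the order $k^{-k/2}$. This is proved, again with the exact constant, when the initial error is nonzero and has rank at most $n-3$. The upper bounds hold locally for nonlinear problems, with an arbitrarily small loss in the constants.

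## 1 Introduction

We study the *constrained generalized equation*

$$x\in C,\qquad 0\in f(x)+F(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a multifunction, and $C$ is closed and convex.

Quasi-Newton methods for the case $C=\mathbb R^n$ go back to Josephy [10]. Their superlinear convergence was studied further in [2, 3, 11]. Andreani, Carvalho, Secchin and Silva [1] treated (1) by solving

$$0\in f(x_k)+B_k(y_k-x_k)+F(y_k)\tag{2}$$

and then projecting $y_k$ inexactly onto $C$, as was done for Newton's method in [6]. For Broyden's update they obtain superlinear convergence without a rate [1, Section 6]. They also propose using the Broyden and BFGS updates in (2) when $f$ is a gradient and $F$ is a normal cone [1, Section 8]. This raises three questions. What is the best rate that can be proved? How much does BFGS improve it? Does it matter whether a constraint is placed in $F$ or enforced by projection?

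Explicit rates are known for smooth equations, where $F\equiv\{0\}$ and $C=\mathbb R^n$. Lin, Ye and Zhang [12] bound the error of Broyden's method by $(c/k)^{k/2}$. Rodomanov and Nesterov [16] obtain bounds of the form $(cn\ln\kappa/k)^{k/2}$ for BFGS and $(cn\kappa\ln\kappa/k)^{k/2}$ for DFP, where $\kappa$ is a condition number; see also [9]. The bound $(c/k)^k$ in [8] concerns the objective gap, which is quadratic in the error.

These bounds need not be attained in a fixed dimension. For instance, Broyden's method solves a linear system in $2n$ steps [7]. In the opposite direction, Powell [14] exhibited long initial phases of BFGS and DFP on quadratics in two variables. Liu, Li and Wen [13] showed that the Q-order of BFGS with exact line searches can be one. Neither result determines the worst error after $k$ steps.

In this paper we answer the three questions for maximal monotone $F$ and $f'(x_*)=I$. Let $B_0$ be symmetric positive definite with eigenvalues $\beta_1,\dots,\beta_n$, and let $\sum^*$ denote a sum over $i$ with its smallest term omitted. For affine $f$ and summable projection tolerances, the worst relative error after $k$ steps is given below, up to a term $o(1)$ in each numerator.

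| Update | $C=\mathbb R^n$ | arbitrary $C$ |
|---|---|---|
| BFGS | $\left(\dfrac{2\sum^*\lvert\ln\beta_i\rvert}{k}\right)^{k}$ | $\left(\dfrac{\sum^*(\beta_i-1-\ln\beta_i)}{4k}\right)^{k/2}$ |
| DFP | $\left(\dfrac{2\sum^*\lvert\beta_i-1\rvert}{k}\right)^{k}$ | $\left(\dfrac{\sum^*(\beta_i-1)^2}{8k}\right)^{k/2}$ |
| Broyden (all $\beta_i<2$) | $\left(\dfrac{\sum^*(\beta_i-1)^2}{k}\right)^{k/2}$ | $\left(\dfrac{\sum^*(\beta_i-1)^2}{k}\right)^{k/2}$ |

The BFGS and DFP entries in the last column are always upper bounds, and we prove them exact when $\operatorname{rank}(B_0-I)\le n-3$. The other four entries are exact without a rank condition. The dimension and $B_0$ stay fixed as $k\to\infty$, while the extremal problem depends on $k$.

Thus the symmetric updates double the exponent, but only as long as the constraints remain inside the subproblem. Without projections, the logarithmic dependence of BFGS on $B_0$ and the linear dependence of DFP are both exact.

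The paper is organized as follows. Section 2 collects notation and basic identities. Section 3 states the method and proves the upper bounds. Sections 4 and 5 prove the lower bounds without and with projections. Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The normal cone to a convex set $K$ is $N_K$.

**Definition 2.1.** *Problem (1) is* admissible, *with solution $x_*$ and constant $L\ge0$, if $x_*$ solves (1), $F$ is maximal monotone, and*

$$\|f'(x)-I\|\le L\|x-x_*\|\quad\text{for all }x.$$

We use the inexact projection of [1, 6].

**Definition 2.2.** *For $x\in C$ and $\theta\ge0$, let*

$$P_C(y,x,\theta):=\{z\in C\mid\langle y-z,z'-z\rangle\le\theta\|y-x\|^2\ \text{ for all }z'\in C\}.$$

This set contains the exact projection $P_C(y)$.

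Given a matrix $B$, a step $s\neq0$ and a difference $z$ of values of $f$, the three updates are

$$\begin{aligned}
\text{Broyden:}\quad& B+\frac{(z-Bs)s^T}{s^Ts},\\
\text{BFGS:}\quad& B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{z^Ts},\\
\text{DFP:}\quad& \Big(I-\frac{zs^T}{z^Ts}\Big)B\Big(I-\frac{sz^T}{z^Ts}\Big)+\frac{zz^T}{z^Ts}.
\end{aligned}\tag{3}$$

We call BFGS and DFP the *symmetric updates*, and apply them only to symmetric positive definite matrices.

**Remark 2.3.** The symmetric updates are invariant under linear changes of variables. For $C=\mathbb R^n$, our results on them therefore cover every symmetric positive definite $A=f'(x_*)$. The $\beta_i$ are then the eigenvalues of $A^{-1}B_0$, and errors are measured in the norm defined by $A$. For Broyden's update and for projections, the normalization is a restriction: it means that they are taken in the inner product defined by $A$.

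For a unit vector $u$, let $U(B,u)$ be the result of (3) with $z=s=u$. Put $E=B-I$, $Q=I-uu^T$, $\mu=\langle Bu,u\rangle$ and $B'=U(B,u)$. The following identities are classical:

$$\begin{aligned}
\text{Broyden:}\quad&B'-I=EQ,\\
\text{DFP:}\quad&B'-I=QEQ,\\
\text{BFGS:}\quad&(B')^{-1}-I=Q(B^{-1}-I)Q,\qquad\det B'=\det B/\mu.
\end{aligned}\tag{4}$$

For the symmetric updates, (4) shows that $U(\cdot,u)$ preserves $\preceq$ and fixes $I$. It also shows that $B'u=u$ and that the other $n-1$ eigenvalues of $B'$ interlace those of $B$.

We attach the following functions to the updates:

$$\begin{aligned}
\text{BFGS:}\quad&\phi(\beta)=|\ln\beta|,&&\psi(\beta)=\beta-1-\ln\beta,\\
\text{DFP:}\quad&\phi(\beta)=|\beta-1|,&&\psi(\beta)=\tfrac12(\beta-1)^2,\\
\text{Broyden:}\quad&&&\psi(\beta)=(\beta-1)^2.
\end{aligned}$$

For the symmetric updates, $\Phi(B)$ and $\Psi(B)$ are the sums of $\phi$ and $\psi$ over the eigenvalues of $B$. For Broyden's update, $\Psi(B):=\|B-I\|_F^2$. The potentials $\Psi$ are those of Broyden, Dennis and Moré [4] and, for BFGS, of Byrd and Nocedal [5]. For $B\succeq I$, the BFGS potential $\Phi$ is the log-determinant used in [16].

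Throughout, $B_0$ is a fixed symmetric positive definite matrix with eigenvalues $\beta_i$ and orthonormal eigenvectors $\xi_i$. For Broyden's update we also assume that all $\beta_i<2$. We set

$$\Phi_*:=\Phi(B_0)-\min_i\phi(\beta_i),\qquad\Psi_*:=\Psi(B_0)-\min_i\psi(\beta_i).$$

**Proposition 2.4.** *With the notation of (4),*

$$\Psi(B)-\Psi(B')=\begin{cases}\|Eu\|^2&\text{(Broyden)},\\ \|QEu\|^2+\psi(\mu)&\text{(DFP)},\\ \|QEu\|^2/\mu+\psi(\mu)&\text{(BFGS)}.\end{cases}\tag{5}$$

*Moreover, $\Psi(U(B_0,u))\le\Psi_*$. For the symmetric updates, also $\Phi(U(B_0,u))\le\Phi_*$.*

*Proof.* For Broyden and DFP, (5) follows from (4) by orthogonal decomposition of $E$. For BFGS, combine the determinant formula with $\operatorname{tr}B-\operatorname{tr}B'=\|Bu\|^2/\mu-1$ and $\|Bu\|^2=\mu^2+\|QEu\|^2$.

For Broyden's update, the second claim follows from $\|(B_0-I)u\|\ge\min_i|\beta_i-1|$. For a symmetric update, let $\chi$ be $\phi$ or $\psi$, and list the interlacing eigenvalues as $\beta_1\le\beta_1'\le\dots\le\beta_{n-1}'\le\beta_n$. Let $j$ minimize $\chi(\beta_j)$. Since $\chi$ is quasiconvex, $\chi(\beta_i')\le\chi(\beta_i)$ for $i<j$ and $\chi(\beta_i')\le\chi(\beta_{i+1})$ for $i\ge j$. Add these inequalities and use $\chi(1)=0$. $\square$

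## 3 The quasi-Newton method and upper bounds for its error

We consider Algorithm 1 of [1] with one of the updates (3). The tolerances $\theta_k\ge0$ are fixed and satisfy $\sum\theta_k<\infty$.

---

**Algorithm 1:** Quasi-Newton method with inexact projections

**Step 0.** Take $x_0\in C$ and set $k\leftarrow0$.

**Step 1.** If $x_k$ solves (1), **stop**. Otherwise, find $y_k$ satisfying (2).

**Step 2.** If $y_k\in C$, put $x_{k+1}=y_k$. Otherwise, choose $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.

**Step 3.** Obtain $B_{k+1}$ from (3) with $s_k=y_k-x_k$ and $z_k=f(y_k)-f(x_k)$. Set $k\leftarrow k+1$ and return to **Step 1**.

---

Let $W_k(r)$ be the supremum of $\|x_k-x_*\|/\|x_0-x_*\|$ over all admissible problems and all runs with $x_0\ne x_*$ and $L\|x_0-x_*\|\le r$. A run that stops is continued as a constant sequence. Let $W_k^0(r)$ be the same supremum restricted to $C=\mathbb R^n$. The value $r=0$ corresponds to affine $f$ and arbitrary starting points.

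We use the abbreviations

$$E_k=B_k-I,\quad u_k=\frac{s_k}{\|s_k\|},\quad\omega_k=\|E_ku_k\|,\quad\rho_k=|\langle E_ku_k,u_{k+1}\rangle|.$$

The classical analysis bounds the error ratios by $\omega_k$, which is square summable. When $C=\mathbb R^n$, monotonicity lets us use the smaller quantity $\rho_k$. The next lemma shows that $\rho_k$ is summable for the symmetric updates.

**Lemma 3.1.** *Consider a symmetric update. Let $u,v$ be unit vectors, $E=B-I$, $B'=U(B,u)$ and $B''=U(B',v)$. Then*

$$\ln(1+|\langle Eu,u\rangle|)\le\Phi(B)-\Phi(B'),\tag{6}$$

$$\ln(1+|\langle Eu,v\rangle|)\le\tfrac32\Phi(B)-\Phi(B')-\tfrac12\Phi(B'').\tag{7}$$

*Proof.* Let $E=P-M$ be the decomposition into positive and negative parts. Update the two parts separately, by

$$I+P'=U(I+P,u),\qquad I-M'=U(I-M,u),$$

and define $P'',M''$ from $P',M',v$ in the same way. The matrices $P',M',P'',M''$ are positive semidefinite, and

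$$I-M'\preceq B'\preceq I+P',\qquad I-M''\preceq B''\preceq I+P''.$$

By monotonicity of eigenvalues, $\Phi(B')\le\Phi(I+P')+\Phi(I-M')$, and likewise for $B''$. For $B$ the corresponding relation is an equality. Put

$$a=\langle Pu,u\rangle,\quad b=\langle Mu,u\rangle,\quad a'=\langle P'v,v\rangle,\quad b'=\langle M'v,v\rangle,$$

and let $t=\langle u,v\rangle$, $p=\langle Pu,v\rangle$, $m=\langle Mu,v\rangle$.

*DFP.* Here $P'=QPQ$ and $M'=QMQ$. Taking traces gives

$$\Phi(B)-\Phi(B')\ge a+b,\qquad\Phi(B)-\Phi(B'')\ge a+b+a'+b'.$$

Since $p=ta+\langle Pu,Qv\rangle$, we have $|p|\le a+\sqrt{aa'}\le\frac32a+\frac12a'$. Similarly $|m|\le\frac32b+\frac12b'$. Both claims follow from $\ln(1+x)\le x$.

*BFGS.* The determinant formula and $-\ln(1-b)\ge b$ give

$$\begin{aligned}\Phi(B)-\Phi(B')&\ge\ln(1+a)+b,\\ \Phi(B)-\Phi(B'')&\ge\ln(1+a)+b+\ln(1+a')+b'.\end{aligned}\tag{8}$$

The first line implies (6). If $a>0$, then (3) and $\langle Pv,v\rangle\ge p^2/a$ yield

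$$a'\ge\frac{p^2}{a}+t^2-\frac{(t+p)^2}{1+a}=\frac{(p-at)^2}{a(1+a)}.$$

If $b>0$, then in the same way

$$b'\ge\frac{m^2}{b}-t^2+\frac{(t-m)^2}{1-b}=\frac{(m-bt)^2}{b(1-b)}.$$

Hence $|p|\le a+\sqrt{a(1+a)a'}$ and $|m|\le\frac32b+\frac12b'$. These bounds also hold when $a=0$ or $b=0$, respectively. By the Cauchy–Schwarz inequality,

$$\sqrt{1+a}+\sqrt{aa'}\le\sqrt{(1+2a)(1+a')}\le(1+a)\sqrt{1+a'},$$

so $1+|p|\le(1+a)^{3/2}(1+a')^{1/2}$. Therefore

$$\ln(1+|p|+|m|)\le\tfrac32\big(\ln(1+a)+b\big)+\tfrac12\big(\ln(1+a')+b'\big).$$

Adding the first line of (8) to half of the second gives (7). $\square$

We can now state the main result of this section.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $r>0$ such that Algorithm 1 is well defined on admissible problems with $L\|x_0-x_*\|\le r$, and the following bounds hold:*

*(i) for the symmetric updates, $\limsup_k k\,W_k^0(r)^{1/k}\le2\Phi_*+\varepsilon$;*

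*(ii) for the symmetric updates, $\limsup_k\sqrt k\,W_k(r)^{1/k}\le\frac12\sqrt{\Psi_*}+\varepsilon$;*

*(iii) for Broyden's update, $\limsup_k\sqrt k\,W_k(r)^{1/k}\le\sqrt{\Psi_*}+\varepsilon$.*

*Proof.* Take $x_*=0$. The letter $c$ denotes constants that depend only on $B_0$, the update and $\{\theta_k\}$. As long as $x_k\ne0$, put

$$e_k=\|x_k\|,\qquad q_k=e_{k+1}/e_k,\qquad\nu_k=\|y_k\|/e_k,\qquad\ell_k=Le_k.$$

For the symmetric updates, let $[\underline\beta,\overline\beta]$ be the smallest interval containing $1$ and all $\beta_i$, and let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\underline\beta/2,2\overline\beta]$. For Broyden's update, let $\mathcal K=\{B\mid\|B-I\|\le(1+\|E_0\|)/2\}$. On $\mathcal K$, the potentials and the maps $U(\cdot,u)$ are uniformly Lipschitz, and $\langle By,y\rangle\ge\|y\|^2/c$. In particular, (2) has a unique solution when $B_k\in\mathcal K$, since a strongly monotone, maximal monotone mapping has exactly one zero [15, Chapter 12].

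*One iteration.* Suppose that $B_k\in\mathcal K$, $x_k\ne0$ and $\ell_k\le1$. Let $R_k=f(x_k)-f(0)-x_k$, so that $\|R_k\|\le\ell_ke_k/2$, and put $w_k=-E_ks_k-R_k$. Then (2) reads $w_k-y_k\in f(0)+F(y_k)$. Since $0\in f(0)+F(0)$, monotonicity gives

$$\|y_k\|^2\le\langle w_k,y_k\rangle.\tag{9}$$

Equivalently, $\langle B_ky_k,y_k\rangle\le\langle E_kx_k-R_k,y_k\rangle$, so $\nu_k\le c$. Inequality (9) also gives $\|y_k\|\le\|w_k\|$, which excludes $s_k=0$. As $\|s_k\|\le(1+\nu_k)e_k$, we obtain

$$\nu_k\le\|w_k\|/e_k\le(1+\nu_k)\omega_k+\ell_k.\tag{10}$$

Step 2 and Definition 2.2, with $z'=0$, give

$$e_{k+1}^2\le\langle y_k,x_{k+1}\rangle+\theta_k\|s_k\|^2,\qquad\text{and hence}\qquad q_k\le\nu_k+c\sqrt{\theta_k}.\tag{11}$$

Finally, $\|z_k-s_k\|\le c\ell_k\|s_k\|$. The formulas (3) are invariant under a common scaling of $s$ and $z$, and they are smooth near $z=s\ne0$. For small $\ell_k$ it follows that

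$$\|B_{k+1}-U(B_k,u_k)\|\le c\ell_k.\tag{12}$$

*Stability.* Fix a small $\tau>0$. Suppose that $x_0,\dots,x_N$ are nonzero and that $\sum_{k\le N}\ell_k\le\tau$. For a symmetric update, $U$ does not enlarge the smallest interval containing $1$ and the spectrum. For Broyden's update, it does not increase $\|B-I\|$. By (12), therefore, $B_0,\dots,B_{N+1}\in\mathcal K$.

Let $\Delta\Psi_k=\Psi(B_k)-\Psi(U(B_k,u_k))$, and define $\Delta\Phi_k$ in the same way, with $\Delta\Phi_k:=0$ for Broyden's update. These numbers are nonnegative. Proposition 2.4 and (12) give

$$\sum_{k=1}^N\Delta\Psi_k\le\Psi_*+c\tau,\qquad\sum_{k=0}^N\Delta\Phi_k\le c.$$

By (5) and (6), $\omega_k\le\sqrt{\Delta\Psi_k}+c\,\Delta\Phi_k$. For the symmetric updates this uses $\|Eu\|\le\|QEu\|+|\mu-1|$ and $\sqrt\mu\le1+|\mu-1|$. Together with (10) and (11), we get

$$\sum_{k\le N}(\omega_k^2+\nu_k^2+q_k^2)\le c,\qquad\sum_{k<N}\omega_k\le\sqrt{N(\Psi_*+c\tau)}+c.\tag{13}$$

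The inequality of arithmetic and geometric means now gives $e_k\le(c/k)^{k/2}e_0$ for $1\le k\le N+1$. Thus $\sum_{k\le N+1}\ell_k\le cr$, which is at most $\tau$ for small $r$. By induction, the method is well defined, and (13) holds whenever $x_N\ne0$. We consider only such $N$ below.

*Proof of (iii).* Summability of the tolerances gives $\sum_{k<N}\sqrt{\theta_k}=o(\sqrt N)$. By (10), (11) and (13),

$$N(e_N/e_0)^{1/N}\le\sum_{k<N}q_k\le\sqrt{N(\Psi_*+c\tau)}+o(\sqrt N),$$

uniformly over the runs. It remains to take $\tau$ small.

*Proof of (ii).* Summing (7), and using (6), (12) and Proposition 2.4, we obtain

$$\sum_{k=1}^{N-1}\ln(1+\rho_k)\le2\Phi_*+c\tau.\tag{14}$$

Since the $\rho_k$ are bounded, $\sum_{k<N}\rho_k\le c$.

Let $\hat x_k=x_k/e_k$. Since $-u_k$ is the direction of $x_k-y_k$, we have $\|\hat x_k+u_k\|\le2\nu_k$. Hence, for $k<N$,

$$|\langle w_k,\hat x_{k+1}\rangle|/e_k\le(1+\nu_k)(\rho_k+2\omega_k\nu_{k+1})+\ell_k.\tag{15}$$

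By (13), the right-hand sides have sum at most $c$. Now (9) says that $\|y_k-w_k/2\|\le\|w_k\|/2$, so the first inequality in (11) implies

$$e_{k+1}\le\tfrac12\|w_k\|+\tfrac12|\langle w_k,\hat x_{k+1}\rangle|+\sqrt{\theta_k}\|s_k\|.$$

By (10) and (15), $\sum_{k<N}q_k\le\frac12\sum_{k<N}\omega_k+o(\sqrt N)$. We conclude as in (iii).

*Proof of (i).* Here $x_{k+1}=y_k$ and $\nu_k=q_k$. From (9) and (15),

$$q_k\le(1+q_k)(\rho_k+2\omega_kq_{k+1})+\ell_k\qquad(k<N).\tag{16}$$

In particular, $\sum_{k\le N}q_k\le c$. Call an index $k<N$ *good* if $k\ge1$, $\omega_k\le\tau$ and $q_k\le\tau$. By (13), the number $j$ of other indices is at most $c/\tau^2$. For good $k$ we have $\rho_k\le\tau$, and so $\rho_k\le(1+\tau)\ln(1+\rho_k)$. By (14) and (16), the good $q_k$ have sum at most $2\Phi_*+c\tau$. For large $N$, therefore,

$$\frac{e_N}{e_0}\le c^{\,j}\left(\frac{2\Phi_*+c\tau}{N-j}\right)^{N-j}.$$

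Since $j$ is bounded independently of $N$ and of the run, (i) follows. $\square$

For affine problems, Lemma 3.1 also gives an explicit global bound.

**Proposition 3.3.** *Consider an admissible problem with $L=0$ and $C=\mathbb R^n$. If a symmetric update is used and $I\preceq B_0\preceq\kappa I$, then*

$$\|x_k-x_*\|\le\kappa^2\big(e^{2\Phi(B_0)/k}-1\big)^k\|x_0-x_*\|\qquad\text{for all }k\ge1.$$

*Proof.* We keep the preceding notation and assume $x_k\neq0$. All $B_j$ lie between $I$ and $\kappa I$. Monotonicity at the points $y_j$ and $y_{j+1}$ gives $\langle w_{j+1}-w_j,s_{j+1}\rangle\ge\|s_{j+1}\|^2$, that is,

$$\langle B_{j+1}s_{j+1},s_{j+1}\rangle\le\langle E_js_j,s_{j+1}\rangle.$$

Thus $\|s_{j+1}\|\le\rho_j\|s_j\|$. By Lemma 3.1, $\sum_{j<k}\ln(1+\rho_j)\le2\Phi(B_0)$. Convexity of $t\mapsto\ln(1+e^t)$ then gives $\prod_{j<k}\rho_j\le(e^{2\Phi(B_0)/k}-1)^k$.

The two forms of (9) give $\|y_k\|\le(\kappa-1)\|s_k\|$ and $\|y_0\|\le(\kappa-1)e_0$. Hence $e_k\le\kappa\|s_k\|$ and $\|s_0\|\le\kappa e_0$, and the result follows. $\square$

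**Remark 3.4.** For BFGS, the factor in Proposition 3.3 is at most $\kappa^2(\kappa^{2n/k}-1)^k$. The exponent is twice that of the bound in [16], although $F$ is now any maximal monotone mapping.

## 4 Lower bounds without the projection step

We first choose the directions of the steps, and then construct a problem that generates them. Turning finite data into a worst-case function is the idea behind performance estimation [17]. The elementary form below is enough for us.

**Lemma 4.1.** *Let $y_k,w_k\in\mathbb R^n$, $0\le k<N$, satisfy*

$$D_k:=\langle w_k-y_k,y_k\rangle>0,\qquad2\|w_j\|\|y_k\|\le D_{\min\{j,k\}}\quad(j\ne k).$$

*Then there is a convex piecewise affine function $g\ge0$ with $g(0)=0$ and $w_k-y_k\in\partial g(y_k)$ for all $k$.*

*Proof.* Let $g(x)$ be the maximum of $0$ and the functions $\langle w_j-y_j,x\rangle-D_j/2$. Since $D_j>0$, we have $\|w_j-y_j\|\le\|w_j\|$. Hence $\langle w_j-y_j,y_k\rangle\le(D_j+D_k)/2$, so the $k$-th function attains the maximum at $y_k$. $\square$

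We apply this lemma with $w_k=-E_k(y_k-x_k)$, $f(x)=x$ and $F=\partial g$. The problem is then admissible with $x_*=0$ and $L=0$, and the conclusion of the lemma is exactly (2).

**Lemma 4.2.** *Let $0<\eta<1/2$, let $u_0,\dots,u_N$ be unit vectors, and put $B_{k+1}=U(B_k,u_k)$. Define $E_k,\omega_k,\rho_k$ as in Section 3. Suppose that $t_N=0$ and that, for $k<N$,*

$$0<t_k\le(1-\eta)\rho_k,\qquad\max\left\{t_k,\ \frac{\omega_kt_{k+1}}{\rho_k},\ \frac{\omega_{k+1}t_k}{\rho_k}\right\}\le\frac\eta{100}.\tag{17}$$

*Then $W_N^0(0)\ge\frac12\prod_{k<N}t_k$. The bound is witnessed by a problem with $f(x)=x$ and $F=\partial g$, where $g$ is as in Lemma 4.1.*

*Proof.* The updates do not depend on the signs of the $u_k$, so we may assume that $\langle E_ku_k,u_{k+1}\rangle=\rho_k$. Put $\sigma_0=1$, $\sigma_{k+1}=t_k\sigma_k$, and

$$x_k=-\sum_{j=k}^N\sigma_ju_j,\qquad y_k=x_{k+1},\qquad w_k=-\sigma_kE_ku_k.$$

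Then $y_k-x_k=\sigma_ku_k$ and $\|x_k+\sigma_ku_k\|\le2t_k\sigma_k$. Writing $A_k=\rho_k\sigma_k\sigma_{k+1}$, we obtain from (17)

$$\langle w_k,y_k\rangle\ge(1-\eta/50)A_k,\qquad\|y_k\|^2\le(1-\eta)(1+\eta/50)^2A_k.$$

Hence $D_k\ge\eta A_k/2$.

Condition (17) also gives $\|w_{k+1}\|\le\eta\rho_k\sigma_k/100\le\|w_k\|$. For $j>k$ it follows that

$$\|w_j\|\|y_k\|\le\eta A_k/50,\qquad\|w_k\|\|y_j\|\le2\omega_k\sigma_k\sigma_{k+2}\le\eta A_k/50.$$

Lemma 4.1 applies, so $x_0,\dots,x_N$ is a run of Algorithm 1. Finally, $\|x_0\|\le2$ and $\|x_N\|=\sigma_N$. $\square$

Each step of our constructions acts on a single rank-one part of $E_k$.

**Lemma 4.3.** *Let $u,v$ be unit vectors with $m=\langle u,v\rangle\in(-1,1)$, and put $v'=Qv/\|Qv\|$, where $Q=I-uu^T$. Suppose that $E^\circ u=E^\circ v=0$.*

*(i) A symmetric update sends $I+E^\circ+\gamma vv^T$ to $I+E^\circ+\gamma'v'v'^T$. Here $\gamma'=\gamma(1-m^2)$ for DFP, and $\gamma'=\gamma(1-m^2)/(1+\gamma m^2)$ for BFGS.*

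*(ii) For any vector $\xi$, Broyden's update sends $I+E^\circ+\gamma\xi v^T$ to $I+E^\circ+\gamma'\xi v'^T$, where $\gamma'=\gamma\sqrt{1-m^2}$.*

*Moreover, as $m\to0$, uniformly for $\gamma$ in compact subsets of $(-1,\infty)\setminus\{0\}$,*

$$\begin{aligned}\phi(1+\gamma)-\phi(1+\gamma')&=|\gamma|m^2+O(m^4)&&\text{(symmetric updates)},\\ \psi(1+\gamma)-\psi(1+\gamma')&=\gamma^2m^2+O(m^4)&&\text{(all three updates)}.\end{aligned}\tag{18}$$

*Proof.* Use (4) and $\|Qv\|^2=1-m^2$. Taylor expansion gives (18). $\square$

### 4.1 A common schedule

All three lower bounds spend the available potential slowly and evenly, according to the following schedule.

Let $(\chi,\Sigma)$ be $(\phi,\Phi_*)$ or $(\psi,\Psi_*)$. We assume $\Sigma>0$, since the lower bounds are trivial otherwise. Number the eigenvalues so that $\chi(\beta_n)$ is smallest. Fix $\eta\in(0,1/2)$ and a large integer $l_0$. For a horizon $N$, set

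$$\delta=(1-\eta)^4\,\Sigma/N.\tag{19}$$

The symbols $O$, $o$ and $\asymp$ now refer to $N\to\infty$, uniformly over the steps, with all other parameters fixed.

We treat the eigenvalues $\beta_i\ne1$ with $i<n$ one after another. While $\beta_i$ is being treated, $\gamma$ denotes the current value of the coefficient that was initially $\beta_i-1$. The treatment consists of $l_0$ *phases*, with *levels* $\lambda=(1-\eta)^l|\beta_i-1|$ for $l=1,\dots,l_0$. A phase is made of blocks of four steps. Its last block is the first one that starts with $|\gamma|\le\lambda$.

Every step in a phase will be as in Lemma 4.3, with $|m|=(1+o(1))\epsilon$, where

$$\epsilon=\sqrt{\delta/\lambda}\quad\text{if }\chi=\phi,\qquad\epsilon=\sqrt\delta/\lambda\quad\text{if }\chi=\psi.$$

Each such step preserves the sign of $\gamma$ and reduces $|\gamma|$ by an amount $\asymp\delta$. Thus the phase is finite, and throughout it

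$$\lambda-o(1)\le|\gamma|\le\lambda/(1-\eta).\tag{20}$$

By (18), a step lowers $\chi(1+\gamma)$ by at most $(1+o(1))(1-\eta)^{-2}\delta$. We choose $l_0$ so that the total decrease over all phases is at least $(1-\eta)\Sigma$. By (19), the phases then contain at least $(1-o(1))N/(1-\eta)$ steps, which exceeds $N$ for large $N$. We use only the first $N+1$ directions. The number of phases does not depend on $N$.

### 4.2 The lower bounds

**Theorem 4.4.** *For the symmetric updates,*

$$\lim_{k\to\infty}k\,W_k^0(0)^{1/k}=2\Phi_*.$$

*For Broyden's update,*

$$\lim_{k\to\infty}\sqrt k\,W_k^0(0)^{1/k}=\lim_{k\to\infty}\sqrt k\,W_k(0)^{1/k}=\sqrt{\Psi_*}.$$

*Proof.* By Theorem 3.2, only the lower bounds for $W_k^0(0)$ remain to be proved.

If $\beta_n\ne1$, we start with a preliminary step in the direction $\xi_n$. It replaces $\beta_n$ by $1$ and changes nothing else. In either case, we then have an orthonormal basis $p=\xi_n$, $v_i=\xi_i$ ($i<n$), in terms of which the error is

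$$\sum_{i<n}\gamma_iv_iv_i^T\quad\text{(symmetric updates)},\qquad\sum_{i<n}\gamma_i\xi_iv_i^T\quad\text{(Broyden)}.$$

A *turn by $\alpha$ in plane $i$* is a step in the direction $u=p\cos\alpha+v_i\sin\alpha$. By Lemma 4.3 with $m=\sin\alpha$, it preserves the form of the error. The pair $(p,v_i)$ is replaced by $(u,\ v_i\cos\alpha-p\sin\alpha)$, and only the coefficient $\gamma_i$ changes.

*Symmetric updates.* Take $\chi=\phi$. Every step of a phase for $\beta_i$ is a turn by $\epsilon$ in plane $i$. If $v_i$ is the vector before step $k$, then

$$\omega_k=|\gamma|\sin\epsilon,\qquad\rho_k=\omega_k|\langle v_i,u_{k+1}\rangle|.$$

Inside a phase, the last inner product is $\sin2\epsilon$. At the end of a phase it is $\sin(\epsilon+\epsilon')$ or $\sin\epsilon\cos\epsilon'$, where $\epsilon'$ is the next angle. Hence $\omega_k\asymp\sqrt\delta$ and $\rho_k\asymp\delta$ for all steps in the phases. By (20), $\rho_k\ge(2-o(1))\delta$ with a bounded number of exceptions. The preliminary step, if present, has $\omega_0\asymp\rho_0\asymp1$.

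Take $t_0=\delta\rho_0$ for the preliminary step, and $t_k=(1-\eta)\rho_k$ for all other $k<N$. The three quantities in (17) tend to zero, so Lemma 4.2 applies for large $N$. Together with (19), it gives

$$\liminf_N N\,W_N^0(0)^{1/N}\ge2(1-\eta)^5\Phi_*.$$

*Broyden's update.* Take $\chi=\psi$. Before the phases for $\beta_i$, make $J$ turns by $\pi/(2J)$ in plane $i$. They start with $v_i=\xi_i$, so they end with $p=\xi_i$. They multiply $\gamma_i$ by $\cos^J(\pi/(2J))$, which tends to $1$ as $J\to\infty$. Fix $J\ge2$ and $l_0$ so large that this factor exceeds $1-\eta$ and the total decrease within the phases is still at least $(1-\eta)\Psi_*$.

In the phases, turn alternately by $\epsilon$ and $-\epsilon$ in plane $i$. All these directions are within angle $\epsilon$ of $\xi_i$, and each block ends with $p=\xi_i$.

For a turn in plane $i$, the vector $E_ku_k$ is parallel to $\xi_i$, so $\rho_k=\omega_k|\langle\xi_i,u_{k+1}\rangle|$. By construction, this inner product is bounded away from zero. Thus $\rho_k\asymp\omega_k\gtrsim\sqrt\delta$ at every step, including the preliminary one.

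If steps $k$ and $k+1$ both belong to phases for the same eigenvalue, then $\omega_k\asymp\omega_{k+1}\asymp\sqrt\delta$ and $\rho_k\ge(1-o(1))\sqrt\delta$. In this case take $t_k=(1-\eta)\rho_k$. For the bounded number of other indices, take $t_k=\delta\rho_k$. Again the quantities in (17) tend to zero, and Lemma 4.2 gives

$$\liminf_N\sqrt N\,W_N^0(0)^{1/N}\ge(1-\eta)^3\sqrt{\Psi_*}.$$

In both cases, let $\eta\to0$. $\square$

## 5 Lower bounds with the projection step

In the slow runs just constructed for the symmetric updates, $w_k$ is almost orthogonal to the next step. By (9), a monotone subproblem can turn $w_k$ through almost a right angle only by shrinking it greatly. A subproblem followed by a projection can instead make two turns of $\pi/4$, at the total cost of a factor $1/2$. We show that this can be repeated at every iteration with a single convex set $C$.

**Theorem 5.1.** *Suppose that $\operatorname{rank}(B_0-I)\le n-3$. Then, for the symmetric updates,*

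$$\lim_{k\to\infty}\sqrt k\,W_k(0)^{1/k}=\tfrac12\sqrt{\Psi_*}.$$

*The lower bound holds for exact projections onto polyhedral cones, with $f(x)=x$ and $F=\partial g$ for a convex piecewise affine $g$.*

*Proof.* The upper bound is Theorem 3.2(ii). For the lower bound we use the schedule of Section 4.1 with $\chi=\psi$.

Choose a three-dimensional subspace $Z\subset\ker E_0$ with orthonormal basis $\zeta_0,\zeta_1,\zeta_2$, and define the unit vectors

$$a(\alpha)=\frac{\zeta_0+\zeta_1\cos\alpha+\zeta_2\sin\alpha}{\sqrt2},\qquad b(\alpha)=\frac{-\zeta_0+\zeta_1\cos\alpha+\zeta_2\sin\alpha}{\sqrt2}.$$

They satisfy

$$\langle b(\alpha),a(\alpha')\rangle=\tfrac12\big(\cos(\alpha-\alpha')-1\big).\tag{21}$$

Assign to the phases distinct angles in $[0,\pi/2)$, independently of $N$. In a phase with angle $\alpha$, step $j=0,1,\dots$ receives the *label* $\alpha+j\pi/2$, taken modulo $2\pi$.

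*One phase.* At the start of a phase, let $v$ be the unit eigenvector with coefficient $\gamma$. Assume that $Z$ lies in the kernel of the current error. Write $a_j=a(\alpha+j\pi/2)$, and define

$$d_0=0,\qquad d_{j+1}=d_j-(-1)^ja_j,\qquad v_j=\frac{v+\epsilon d_j}{\|v+\epsilon d_j\|}.$$

These sequences have period four, because $a_0-a_1+a_2-a_3=0$. Moreover, $v_j-v_{j+1}=(-1)^j\epsilon a_j+O(\delta)$. We can therefore choose unit vectors $u_j\in\operatorname{span}\{v_j,v_{j+1}\}$, orthogonal to $v_{j+1}$ and also of period four, such that

$$u_j=-a_j+O(\sqrt\delta),\qquad\langle u_j,v_j\rangle=-(-1)^j\epsilon+O(\delta).\tag{22}$$

By Lemma 4.3, the step in the direction $u_j$ moves the eigenvector from $v_j$ to $v_{j+1}$.

Let $\varsigma_j=(-1)^j\operatorname{sign}\gamma$ and $\alpha'=\alpha+(j+1)\pi/2$. Define

$$Y_j=\frac{1-\eta}2\sqrt\delta\,\big(\varsigma_jv+a(\alpha')+\eta\,b(\alpha')\big),\qquad X_j=Y_j-u_j.\tag{23}$$

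The vector $X_j$ depends only on the label of step $j$. If $E$ is the error before that step, then (22) gives

$$-E(Y_j-X_j)=\frac{|\gamma|}\lambda\sqrt\delta\,\varsigma_jv+O(\delta).\tag{24}$$

*Passing to the next phase.* In the last step of a phase that has a successor, we keep $X_j$ but redefine $Y_j$, taking for $\alpha'$ the first label of the next phase. The direction of this step is that of the new difference $Y_j-X_j$.

This difference has changed by a vector of size $O(\sqrt\delta)$ in $Z$. Since the component of $v_j$ in $Z$ is also $O(\sqrt\delta)$, estimates (22) and (24) remain valid. The step still lies in $H=Z\oplus\mathbb Rv$, so Lemma 4.3 applies. It produces an eigenvector $v'=v+O(\sqrt\delta)$ in $H$ and leaves the other rank-one parts unchanged.

For the next phase, replace $Z$ by the orthogonal complement of $v'$ in $H$, with an orthonormal basis within $O(\sqrt\delta)$ of the old one. Since the number of phases is bounded, all these bases differ from the initial one by $o(1)$.

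*The feasible set.* Now number all steps consecutively, and let $\alpha_k$ be the label of step $k$. In terms of the initial basis, $X_k=a(\alpha_k)+o(1)$. Put

$$t_k=\frac{\langle Y_k,X_{k+1}\rangle}{\|X_{k+1}\|^2}=(1+o(1))\frac{1-\eta}2\sqrt\delta.$$

Then

$$Y_k-t_kX_{k+1}=\frac{1-\eta}2\sqrt\delta\,\big(\pm v+\eta\,b(\alpha_{k+1})+o(1)\big).$$

If $\alpha_j=\alpha_{k+1}$, then $X_j=X_{k+1}$, and this vector is exactly orthogonal to $X_j$. Otherwise, its inner product with $X_j$ is negative for large $N$. This follows from (21), because $\langle v,X_j\rangle=o(1)$ and the labels form a fixed finite set.

Let $C$ be the convex cone generated by all $X_j$. We have shown that $Y_k-t_kX_{k+1}$ lies in the polar cone of $C$ and is orthogonal to $X_{k+1}$. Hence $P_C(Y_k)=t_kX_{k+1}$.

*The multifunction.* Set $\sigma_0=1$, $\sigma_{k+1}=t_k\sigma_k$, and

$$x_k=\sigma_kX_k,\qquad y_k=\sigma_kY_k,\qquad w_k=-E_k(y_k-x_k).$$

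Then $x_{k+1}=P_C(y_k)$. By (20), (23) and (24),

$$D_k\ge\sigma_k^2\,\delta\left(\frac{1-\eta}2-\frac{(1-\eta)^2(2+\eta^2)}4-o(1)\right).$$

The bracket has a positive limit, since $(1-\eta)(1+\eta^2/2)<1$. Also, $\|w_k\|$ and $\|y_k\|$ are $O(\sqrt\delta\,\sigma_k)$. For $j\ne k$, therefore,

$$\|w_j\|\|y_k\|=O\big(\delta^{3/2}\sigma_{\min\{j,k\}}^2\big).$$

Lemma 4.1 applies for large $N$, so $x_0,\dots,x_N$ is a run of Algorithm 1. Since $\|X_k\|=1+o(1)$, we obtain from (19)

$$\liminf_N\sqrt N\,W_N(0)^{1/N}\ge\tfrac12(1-\eta)^3\sqrt{\Psi_*}.$$

Letting $\eta\to0$ completes the proof. $\square$

**Remark 5.2.** The extremal problems must depend on the horizon. In the proof of Theorem 3.2, the ratios $q_k$ are square summable, and in case (i) they are summable. Applying the inequality of the means to a tail of a fixed run gives $\sqrt k\,e_k^{1/k}\to0$ and $k\,e_k^{1/k}\to0$, respectively. Theorems 4.4 and 5.1 identify the best constants in bounds that are uniform over the problem class.

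## 6 Examples

### 6.1 Quadratic minimization over a polyhedron

The iteration proposed in [1, Section 8] has $f=\nabla h$, $F=N_K$ and no separate projection. We show that, if $\operatorname{rank}(B_0-I)\le n-2$, the limits in Theorem 4.4 are unchanged when only such problems are allowed, with $h$ quadratic, $K$ polyhedral and $x_0\in K$.

Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$, with the last axis in $\ker E_0$. The restriction of $B_0$ to $\mathbb R^{n-1}$ still has the eigenvalue $1$, so it has the same $\Phi_*$ and $\Psi_*$. Take a run of length $N$ in $\mathbb R^{n-1}$ from the proof of Theorem 4.4, with its function $g$. For $t>0$, define

$$h_t(x,\zeta)=\tfrac12\|x\|^2+\tfrac12\zeta^2+\zeta/t,\qquad K_t=\{(x,\zeta)\mid\zeta\ge tg(x)\}.$$

The origin minimizes $h_t$ on the polyhedron $K_t$. Start the method at $(x_0,tg(x_0))$.

We claim that, as $t\to0$, its iterates and matrices converge to $(x_k,0)$ and $\operatorname{diag}(B_k,1)$ for all $k\le N$. Suppose this holds for some $k<N$. Since

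$$(w_k-y_k,\,-1/t)\in N_{K_t}\big(y_k,tg(y_k)\big),$$

the point $(y_k,tg(y_k))$ solves the new subproblem up to a residual that tends to zero. These subproblems are uniformly strongly monotone, so their solutions tend to $(y_k,0)$. The update is continuous because $s_k\ne0$. This proves the claim by induction, and the lower bounds carry over.

### 6.2 One inexact eigenvalue

Let $B_0=\operatorname{diag}(\kappa,1,1,1)$ with $\kappa>1$, and let $f$ be affine. Without a projection step, the worst errors of BFGS and DFP are

$$\left(\frac{2\ln\kappa+o(1)}k\right)^k\qquad\text{and}\qquad\left(\frac{2(\kappa-1)+o(1)}k\right)^k.$$

With a projection step they become

$$\left(\frac{\kappa-1-\ln\kappa+o(1)}{4k}\right)^{k/2}\qquad\text{and}\qquad\left(\frac{(\kappa-1)^2+o(1)}{8k}\right)^{k/2}.$$

The loss is caused by the way the constraint is handled. Each problem in Theorem 5.1 can be rewritten as $0\in x+(\partial g+N_C)(x)$, which has the same solution and a maximal monotone multifunction. On this formulation, from the same $x_0$ and $B_0$, the method obeys the first pair of bounds.

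## 7 Conclusions

For admissible problems with a symmetric positive definite initial matrix, we have replaced the qualitative superlinear convergence in [1] by worst-case rates with sharp constants. Broyden's update, with all $\beta_i<2$, has the order $k^{-k/2}$. The BFGS update proposed in [1] improves this to $k^{-k}$ when the constraints are kept in the subproblem. For nonzero initial errors of rank at most $n-3$, a separate projection cancels the gain.

Three cases are not settled here. The first is the exact constant for the projected symmetric updates when $\operatorname{rank}(B_0-I)>n-3$. The second is the exact constant for normal cones alone when this rank exceeds $n-2$. The third is the exact constant when Broyden's update or the projection uses an inner product other than the one defined by $f'(x_*)$.
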